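# Beyond Labeled Objectives: The Minimax Cost of Pareto Frontier Identification from Unlabeled Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective leaderboards for large language models (LLMs) depend on labels that say which objective each prompt tests, and imperfect labels can remove good models from the Pareto frontier. We determine the cost of identifying the frontier with no labels at all. There are $K$ models and $d$ hidden Bradley–Terry objectives, each occurring with probability at least $\rho$. The learner may collect up to $m$ votes on each prompt. For bounded scores and classification gap $\Delta$, we prove that the minimax number of votes is
$$
\widetilde\Theta\left(\frac{K}{\rho\Delta^2}\Big(1+\frac{\min\{K,d\}}{m\Delta^2}\Big)\right)
$$
once $m\gtrsim\Delta^{-2}\log^4(2/\rho)$. No separation, rank or genericity condition on the objectives is needed. The upper bound is attained in polynomial time by *Quantile-Borda Category Refinement (QB-CR)*, which builds its own prompt categories from the votes. Its cost is nearly linear in $K$ even when $m$ is too small to tell which objective a prompt tests. We also show that the requirement on $m$ is necessary up to logarithms for a polynomial guarantee, and that near-linear cost in $K$ persists when prompts mix several objectives.

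## 1 Introduction

Arenas evaluate LLMs through votes between two anonymous responses to a prompt (Chiang et al., 2024). Since models have different strengths, Shan, Ai and Ren (2026) proposed reporting the Pareto frontier across objectives. They showed that $\widetilde\Theta(dK/\Delta^2)$ votes are necessary and sufficient when the learner chooses the objective of every vote.

In practice, objectives are assigned to prompts by a tagging scheme. If a tag covers several objectives, win rates under that tag are averages over them. Averaging preserves dominance and can also create it, so a model with a strength that no tag isolates can drop off the frontier. Shan et al. single out this dependence on labels as an important open question, and suggest learned or soft assignments. Can the frontier be recovered from the votes alone, and at what price?

The answer is governed by the number $m$ of votes that can be collected on one prompt. Table 1 shows it for equally frequent objectives.

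| Access to objectives | Minimax number of votes |
|---|---|
| Chosen by the learner (Shan et al., 2026) | $dK/\Delta^2$ |
| Hidden, $m\gtrsim d/\Delta^2$ | $dK/\Delta^2$ |
| Hidden, $1/\Delta^2\lesssim m\lesssim d/\Delta^2$ | $d^2K/(m\Delta^4)$ |
| Hidden, $m\ll1/\Delta^2$ | at least $\exp\big(\Omega(\min\{d,\Delta^{-1/2},(m\Delta^2)^{-1/3}\})\big)$ |

*Table 1: Rates for $K\ge d$ and $\rho=1/d$. Polynomial rates and thresholds omit logarithmic factors.*

### 1.1 Problem formulation

There are $K\ge2$ models and $d\ge2$ objectives. Model $i$ has an unknown score $\theta_{i,r}$ on objective $r$. Objectives occur with unknown frequencies $\mu_1,\dots,\mu_d\ge\rho$, where $0<\rho\le1/d$.

The learner works in *sessions*. A session opens with a fresh prompt whose objective $R\sim\mu$ is never revealed. The learner then requests between $1$ and $m$ votes, choosing each pair of models adaptively. Given $R$ and the past, votes follow the Bradley–Terry model (Bradley and Terry, 1952):
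$$
\mathbb P(i\text{ beats }j)=\sigma(\theta_{i,R}-\theta_{j,R}),\qquad \sigma(x)=\frac1{1+e^{-x}}. \tag{1}
$$
A closed session cannot be reopened. The cost $\tau$ is the total number of votes.

**Definition 1.1 (Frontier and instance class).** Let
$$
\Gamma_i(\theta):=\min_{j\ne i}\max_{r\in[d]}(\theta_{i,r}-\theta_{j,r}).
$$
The strict Pareto frontier is $\mathcal P(\theta):=\{i:\Gamma_i(\theta)\ge0\}$. The class $\Theta_{B,d}(\Delta)$ consists of all $\theta$ with $|\theta_{i,r}-\theta_{j,r}|\le2B$ for all $i,j,r$ and $|\Gamma_i(\theta)|\ge\Delta$ for all $i$.

**Remark 1.1.** This is exactly the gap-separated class of Shan et al. (2026). Their gap for a Pareto model $i$ also involves $(\max_r(\theta_{j,r}-\theta_{i,r}))^++(-\Gamma_j)^+$, which is at least $\Delta$ whenever $|\Gamma_j|\ge\Delta$. Different objectives may have arbitrarily similar scores.

**Definition 1.2 (Minimax sample complexity).** An algorithm that knows $(K,d,B,\Delta,\rho,m,\delta)$ is *$\delta$-correct* if it stops and returns $\mathcal P(\theta)$ with probability at least $1-\delta$, for every $\theta\in\Theta_{B,d}(\Delta)$ and every admissible $\mu$. We write $\mathbf Q_m$ for the infimum, over $\delta$-correct algorithms, of the worst-case $(1-\delta)$-quantile of $\tau$.

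### 1.2 Our contributions

First, we introduce QB-CR. Testing every pair of models separately costs $\widetilde O(K^2/(\rho\Delta^2))$ votes. QB-CR instead learns $O(d\log(1/\rho))$ overlapping categories of prompts, each defined by the performance of only $O(\log(1/\rho))$ models. These categories need not coincide with the hidden objectives, yet they reduce the number of pairs to be tested to $K+O(d\log(1/\rho))$.

Second, we prove a matching lower bound against all adaptive algorithms. With equally frequent objectives, hiding the labels therefore multiplies the cost by $1+\min\{K,d\}/(m\Delta^2)$, up to logarithms.

Finally, we show that the cost becomes superpolynomial, or infinite, when $m$ falls well below $\Delta^{-2}$. We also extend the algorithm to prompts that are unknown mixtures of objectives.

### 1.3 Related work

**Pareto set identification.** Auer et al. (2016) and Kone et al. (2024) study vector-valued rewards. Shan et al. (2026) and Cheng et al. (2026) study comparisons on a chosen objective. In all of these, the learner knows which objective each observation concerns. We use the random-opponent Borda reduction of Jamieson et al. (2015), in the coordinate-wise form of Shan et al.

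**Mixtures of preferences.** One could try to learn all hidden objectives first. Guarantees for Bradley–Terry mixtures typically assume rank and incoherence conditions (Oh and Shah, 2014) or random scores (Wu et al., 2015). For arbitrary mixtures of $d$ permutations, Mao and Wu (2022) use groups of $\lfloor\log_2d\rfloor+1$ noiseless comparisons and $O(dK^2)$ queries to an oracle returning exact distributions.

Our idea of keeping descriptions short by repeatedly passing to the smaller side of a split comes from the partial identifiers of Wigderson and Yehudayoff (2016). Their population recovery algorithm is quasi-polynomial in the number of components. Refinement from counterexamples goes back to query learning (Angluin, 1988). Our new ingredients are a quantile certificate of non-dominance and a descent that selects which category to split. Together they avoid recovering the mixture.

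**Repeated votes.** Aiyer and Shao (2026) ask how many repeated comparisons per context are needed to rank models by average utility, a scalar target. Our bound for small $m$ uses moment matching, as in Tian et al. (2017). Its exponent $1/3$ corresponds to the $\log^{-3/2}$ rate found by Carpentier et al. (2021) for the smallest of many Gaussian means.

## 2 Quantile-Borda Category Refinement (QB-CR)

QB-CR uses its current categories to propose a dominator for some model, and then checks the proposal directly. A correct proposal eliminates the model. An incorrect one produces a new category.

**Notation.** We write $a\wedge b=\min\{a,b\}$, also for functions. Logarithms are natural, and $c,C,C_0$ are positive universal constants. Set $\kappa_B:=\sigma'(2B)$ and $\gamma:=\kappa_B\Delta$.

### 2.1 Borda scores on a single prompt

Let $b_{i,r}:=\frac1{K-1}\sum_{j\ne i}\sigma(\theta_{i,r}-\theta_{j,r})$. Then
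$$
b_{i,r}-b_{j,r}=\frac1{K-1}\sum_{k=1}^K\big[\sigma(\theta_{i,r}-\theta_{k,r})-\sigma(\theta_{j,r}-\theta_{k,r})\big].
$$
Whenever $\theta_{i,r}\ge\theta_{j,r}$, the mean value theorem gives
$$
\kappa_B(\theta_{i,r}-\theta_{j,r})\le b_{i,r}-b_{j,r}\le\tfrac12(\theta_{i,r}-\theta_{j,r}). \tag{2}
$$
Hence every instance in $\Theta_{B,d}(\Delta)$ has two properties.

- **(P1)** If $i\in\mathcal P(\theta)$ and $j\ne i$, then $b_{i,r}-b_{j,r}\ge\gamma$ for some $r$.
- **(P2)** If $i\notin\mathcal P(\theta)$, then some $j$ has $b_{j,r}-b_{i,r}\ge\gamma$ for all $r$.

The algorithm uses the parameters
$$
H:=\lceil4\log(4/\rho)\rceil,\qquad \eta:=\frac{\gamma}{12H},\qquad \zeta:=\frac{\rho^2}{200H},\qquad n_0:=\Big\lceil\frac{\log(2/\zeta)}{2\eta^2}\Big\rceil,
$$
$$
s:=\Big\lfloor\frac m{2n_0}\Big\rfloor,\qquad n:=3\lceil C_0\log(K/\rho)\rceil,\qquad N:=\lceil8n/\rho\rceil,
$$
where $C_0$ is sufficiently large. We assume $s\ge2H$.

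To *read* model $i$ on the current prompt, compare it with $n_0$ independent uniform opponents and record its win rate $X_i$. By Hoeffding's inequality, $\mathbb P(|X_i-b_{i,R}|>\eta\mid R)\le\zeta$. One session can hold $2s$ reads.

### 2.2 Learned categories

**Definition 2.1 (Rules).** A *rule* is a function $D$ of $v\in\mathbb R^K$ that is the minimum of finitely many constraints of the form $v_i-t$, $t-v_i$ or $W_{ij}(v):=(v_i-v_j)/2$. The empty rule equals $+\infty$.

- The *margin* of $D$ on objective $r$ is $D_r:=D(b_{1,r},\dots,b_{K,r})$.
- An *evaluation* $\widehat D$ on a prompt substitutes fresh reads into each constraint.
- The prompt is *accepted* if $\widehat D>0$, and the *mass* of $D$ is $w(D):=\mathbb P(\widehat D>0)$.

Every rule we evaluate needs at most $2H$ reads, so
$$
\mathbb P\big(D_R-\eta\le\widehat D\le D_R+\eta\;\big|\;R\big)\ge1-\rho^2/100. \tag{3}
$$
QB-CR uses four subroutines, each on fresh prompts.

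- **Freq$(E)$** checks an event $E$ on $N$ prompts. It returns true if $E$ occurs at least $N\rho/2$ times.
- **Test$(D,a)$** is Freq$(\widehat D\ge a-\eta)$.
- **Score$(D)$** divides the models into $\lceil K/s\rceil$ blocks of size at most $s$. For each block, it evaluates $D$ on up to $N$ prompts and reads the whole block on the first $n$ accepted ones. It gives up if there are fewer than $n$. It records the $(n/3)$-th smallest read $\underline q_i(D)$ and the $(n/3)$-th largest read $\overline q_i(D)$ of each model $i$.
- **Probe$(G,a,\mathcal L)$** divides a list of rules $\mathcal L$ into as few batches of size at most $\lfloor s/H\rfloor$ as possible. For each batch, it draws up to $\lceil2/\rho\rceil$ prompts, stops at the first with $\widehat G\ge a-\eta$, and evaluates the batch on that prompt. It returns the first $D'$ found with $\widehat D'\ge a-3\eta$, if any.

Let $\mathbb P_D$ denote the law of fresh reads on a prompt accepted by $D$. With high probability, for every $i$,
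$$
\begin{aligned}
&\mathbb P_D\big(X_i\ge\underline q_i(D)\big)\ge\tfrac7{12},\qquad &&\mathbb P_D\big(X_i>\underline q_i(D)\big)\le\tfrac34,\\
&\mathbb P_D\big(X_i\le\overline q_i(D)\big)\ge\tfrac7{12},\qquad &&\mathbb P_D\big(X_i<\overline q_i(D)\big)\le\tfrac34.
\end{aligned}\tag{4}
$$

**Definition 2.2 (Categories and children).** A *category* is a rule that has been scored. It *separates $i$ from $j$* if $\underline q_i(D)>\overline q_j(D)$. Its two *children* for the pair $(i,j)$ are
$$
D\wedge\big(v_i-\underline q_i(D)\big)\qquad\text{and}\qquad D\wedge\big(\overline q_j(D)-v_j\big).
$$

Separation is evidence that $j$ does not dominate $i$. If $D$ does not separate $i$ from $j$, then for every $r$,
$$
\big(b_{i,r}-\underline q_i(D)\big)+\big(\overline q_j(D)-b_{j,r}\big)\ge b_{i,r}-b_{j,r}. \tag{5}
$$
So one of the two children has margin at least $(W_{ij}\wedge D)_r$ on objective $r$. By (4), each child has at most three quarters of its parent's mass.

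### 2.3 Refinement from counterexamples

Let $\mathcal L_\ell$ be the list of categories with $\ell$ constraints, which we call *level* $\ell$. Set $a_\ell:=(6(H-\ell)-2)\eta$, so that $a_0=\gamma/2-2\eta$.

**Algorithm 1: One run of QB-CR, for $K\ge d$**

1. Set $A\gets[K]$. Put the empty rule in $\mathcal L_0$ and score it. All other lists are empty.
2. If every $i\in A$ is separated from every $j\in[K]\setminus\{i\}$ by some category, **return** $A$. Otherwise pick an unseparated pair $(i,j)$ with $i\in A$, and set $W\gets W_{ij}$.
3. If Test$(W,\gamma/2)$ is false, remove $i$ from $A$ and go to line 2.
4. Set $\ell\gets0$ and let $D$ be the empty rule.
5. *Descent.* Call Probe$(W\wedge D,a_\ell,\mathcal L_{\ell+1})$ up to $n$ times. As soon as a call returns a $D'$ for which Test$(W\wedge D',a_\ell-4\eta)$ is true, set $D\gets D'$ and $\ell\gets\ell+1$, and restart this line.
6. *Split.* For each child $D'$ of $D$ for $(i,j)$, if Freq$(\widehat D'>0)$ is true, add $D'$ to $\mathcal L_{\ell+1}$ and score it. Go to line 2.

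The descent may move to any category on the next level, not only to a child of $D$. This is what prevents repeated splits on behalf of the same hidden objective.

**Remark 2.1 (Small $K$ and amplification).** If $K<d$, a run instead divides the models into $\lceil K/s\rceil$ blocks of size at most $s$. For each unordered pair of blocks, possibly equal, it reads both on $N$ prompts. From these reads it computes Test$(W_{ij},\gamma/2)$ for all $i\ne j$, and returns the models $i$ whose tests are all true.

A run is abandoned if Score gives up, if a category would enter level $H$, or if it would exceed the budget of Proposition A.4. QB-CR makes $\lceil8\log(1/\delta)\rceil$ independent runs and returns the most frequent output.

## 3 Theoretical guarantees

Sections 3.1 and 3.2 determine the minimax rate. Section 3.3 treats small $m$, and Section 3.4 treats prompts that mix objectives. All proofs are in Appendix A.

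### 3.1 Upper bound

**Theorem 3.1 (Upper bound without labels).** Suppose $m\ge C\gamma^{-2}\log^4(2/\rho)$, where $\gamma=\kappa_B\Delta$. For every $\delta\in(0,1)$, QB-CR is $\delta$-correct, uses at most $m$ votes per prompt, and always satisfies
$$
\tau\le C\,\frac{K}{\rho\gamma^2}\Big(1+\frac{K\wedge d}{m\gamma^2}\Big)\log^9\frac2\rho\;\log^2\frac K\rho\;\log\frac2\delta .
$$
Its running time is polynomial in this bound.

The requirement on $m$ depends on neither $K$ nor $\delta$. It can also be far below the number of votes needed to classify one prompt, which is $\Omega((K\wedge d)/\Delta^2)$ on some instances even when $\theta$ is known (Remark A.1).

### 3.2 Lower bound

**Theorem 3.2 (Minimax lower bound).** Let $\Delta\le\min\{B/2,1/16\}$, $\delta\le1/20$ and $m\ge\Delta^{-2}$. Then
$$
\mathbf Q_m\ge c\,\frac{K}{\rho\Delta^2}\Big(\log\frac1\delta+\frac{K\wedge d}{m\Delta^2}\Big).
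$$
This holds even if $\mu$ is known.

In the hard instances, each model is strong on one hidden objective, its specialty. There are $h\asymp K\wedge d$ leaders with distinct specialties. Every other model is a follower, and is dominated exactly when it shares a leader's specialty. We show that a correct algorithm must examine $\Omega(Kh)$ follower–specialty pairs, while each vote yields only $O(\rho m\Delta^4)$ units of information about all pairs together.

**Corollary 3.3 (Minimax optimality).** Fix $B$. Under the assumptions of Theorems 3.1 and 3.2,
$$
\mathbf Q_m=\widetilde\Theta\left(\frac{K}{\rho\Delta^2}\Big(1+\frac{K\wedge d}{m\Delta^2}\Big)\right),
$$
where $\widetilde\Theta$ hides powers of logarithms in $K$, $1/\rho$ and $1/\delta$.

For $\rho=1/d$, the labeled rate $dK/\Delta^2$ is thus attainable exactly when $m\gtrsim(K\wedge d)/\Delta^2$, up to logarithms.

### 3.3 Few votes per prompt

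**Theorem 3.4 (Short sessions).** Let $\delta\le1/20$, and let $k$ be an integer with $2\le k\le d$ and $2\Delta k^2\le\tanh B$.

1. If $8m\Delta^2k^3\le1$, then $\mathbf Q_m\ge e^{k/2}/4$.
2. If $K=2$ and $m<k$, then $\mathbf Q_m=\infty$.

The largest admissible $k$ gives the last row of Table 1. For example, fix $B$ and $\delta$, and take $K=d$ and $\rho=\Delta=1/d$. The cost is polynomial in $d$ when $m$ is a large multiple of $\Delta^{-2}\log^4d$. It is superpolynomial when $m\le\Delta^{-2}/\log^4d$.

### 3.4 Soft assignments

Now let each prompt carry a hidden probability vector $x\in\mathbb R^d$, with model $i$ having score $\langle x,\theta_i\rangle$ in (1). The law of $x$ is unknown and arbitrary, except that each pure objective has probability at least $\rho$.

**Theorem 3.5 (Soft assignments).** In this model, suppose $m\ge C\kappa_B^{-4}\Delta^{-2}\log^2(2/\rho)$. A variant of QB-CR is $\delta$-correct on $\Theta_{B,d}(\Delta)$ and always satisfies
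$$
\tau\le\frac{K\log K}{\kappa_B^4\Delta^2}\exp\Big(C\log^2\frac2\rho\Big)\log\frac2\delta .
$$

## 4 Limitations and future work

Repeated votes on a prompt can replace objective labels, and Corollary 3.3 gives the exact polynomial price. Several questions remain. First, our logarithmic factors are large, and we have not evaluated QB-CR on arena data. It also needs lower bounds on $\Delta$ and $\rho$, and does not adapt to individual gaps. Second, for $m\ll\Delta^{-2}$ we prove only lower bounds. Third, Theorem 3.5 is quasi-polynomial in $1/\rho$, and we do not know whether this is necessary. Finally, the proof of Theorem 3.2 uses the fact that closed sessions cannot be reopened.

## References

Aiyer, S. and Shao, H. (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, 2(4).

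Auer, P., Chiang, C.-K., Ortner, R. and Drugan, M. (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.

Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics*, 49(1).

Cheng, J., Lai, S., Xie, T. and Huang, X. (2026). Multi-objective dueling bandits for fixed-confidence Pareto set identification. arXiv:2612.43351.

Chiang, W.-L. et al. (2024). Chatbot Arena: An open platform for evaluating LLMs by human preference. *ICML*.

Jamieson, K., Katariya, S., Deshpande, A. and Nowak, R. (2015). Sparse dueling bandits. *AISTATS*.

Kone, C., Kaufmann, E. and Richert, L. (2024). Bandit Pareto set identification: The fixed budget setting. *AISTATS*.

Mao, C. and Wu, Y. (2022). Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial method of moments. *Annals of Statistics*, 50(4).

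Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3).

Oh, S. and Shah, D. (2014). Learning mixed multinomial logit model from ordinal data. *NeurIPS*.

Shan, L. T., Ai, J. and Ren, Z. (2026). Beyond scalar leaderboards: Adaptive sampling for Pareto frontier identification in multi-objective LLM arenas. arXiv:2610.27447.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Wigderson, A. and Yehudayoff, A. (2016). Population recovery and partial identification. *Machine Learning*, 102(1).

Wu, R., Xu, J., Srikant, R., Massoulié, L., Lelarge, M. and Hajek, B. (2015). Clustering and inference from pairwise comparisons. arXiv:1502.04631.

## Appendix A Technical proofs

### A.1 Supporting results

#### A.1.1 Properties of the subroutines

A call to Freq$(E)$ *fails* if it returns false although $\mathbb P(E)\ge3\rho/4$, or true although $\mathbb P(E)\le\rho/4$. A call to Score$(D)$ with $w(D)\ge\rho/4$ *fails* if it gives up or violates (4).

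**Lemma A.1 (Tests and scores).** Each such call fails with probability at most $3Ke^{-n/72}$, given the past. If Test$(D,a)$ does not fail, then
$$
\max_rD_r\ge a\quad\Longrightarrow\quad\text{it returns true}\quad\Longrightarrow\quad\max_rD_r\ge a-2\eta. \tag{6}
$$

*Proof.* By Chernoff's bounds, Freq fails with probability at most $e^{-N\rho/24}\le e^{-n/3}$. By (3), the event $\widehat D\ge a-\eta$ has probability at least $0.99\rho$ if $\max_rD_r\ge a$. It has probability at most $\rho^2/100$ if $\max_rD_r<a-2\eta$. This gives (6).

In Score, $N$ prompts yield at least $2n$ acceptances in expectation. Each block therefore gives up with probability at most $e^{-n/4}$. The reads of a given model on successive accepted prompts are i.i.d. with law $\mathbb P_D$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that their empirical distribution function is uniformly within $t$ of the true one, except with probability $2e^{-2nt^2}$. At least $2/3$ of the reads are $\ge\underline q_i(D)$, and at most $2/3$ are $>\underline q_i(D)$. The case of $\overline q_i(D)$ is symmetric. Taking $t=1/12$ and a union bound gives (4). ∎

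Call the output of Probe$(G,a,\mathcal L)$ *good* if it is a rule $D'$ with $\max_r(G\wedge D')_r\ge a-4\eta$.

**Lemma A.2 (Probing).** Suppose that $|\mathcal L|\le2d$, that $\max_rG_r\ge a$, and that
$$
\text{every }r\text{ with }G_r\ge a-2\eta\text{ has }D'_r\ge a-2\eta\text{ for some }D'\in\mathcal L. \tag{7}
$$
Then Probe$(G,a,\mathcal L)$ has a good output with probability at least $1/2$.

*Proof.* Consider an idealized probe in which every evaluation is clipped to within $\eta$ of the true margin. There are at most $2d(\lceil2/\rho\rceil+1)\le6/\rho^2$ evaluations. By (3), the real and idealized probes agree except with probability $0.06$.

In the idealized probe, each batch reaches a prompt with $\widehat G\ge a-\eta$ with probability $p\ge1-(1-\rho)^{2/\rho}\ge1-e^{-2}$. The objective of that prompt has a law $\nu$ that is the same for all batches and is supported on $\{r:G_r\ge a-2\eta\}$.

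Let $U_{\mathcal B}$ be the set of objectives on which some rule in batch $\mathcal B$ has margin at least $a-2\eta$. This batch produces an output with probability at least $p\,\nu(U_{\mathcal B})$. By (7), $\sum_{\mathcal B}\nu(U_{\mathcal B})\ge1$. Batches are independent, so the probability of no output is at most $e^{-p}<0.43$.

Any idealized output comes from a prompt with $G_R\ge a-2\eta$ and $D'_R\ge a-4\eta$, and so is good. The real probe thus succeeds with probability at least $1-0.43-0.06>1/2$. ∎

#### A.1.2 High-probability analysis of QB-CR

One pass through line 5 at a fixed level *fails* if the hypotheses of Lemma A.2 hold and it makes $n$ probes without a good output. This has probability at most $2^{-n}$, given the past.

For $\ell\ge1$, say that objective $r$ is *covered at level $\ell$* if some $D\in\mathcal L_\ell$ has $D_r\ge a_{\ell-1}-2\eta$.

**Lemma A.3 (Every split makes progress).** Until the first failure, the following hold.

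1. Every $D\in\mathcal L_\ell$ satisfies $\rho/4<w(D)\le(3/4)^\ell$. In particular, $\ell\le H-1$.
2. A split at level $\ell$ covers, at level $\ell+1$, an objective not previously covered there.

Consequently, there are at most $d$ splits at each level, at most $2d$ categories per level, and at most $dH$ splits in total.

*Proof.* The empty rule has mass one. The last constraint of a child uses a fresh read, so (4) gives $w(D')\le\frac34w(D)$. A child is admitted only if its mass exceeds $\rho/4$. Since $(3/4)^H<\rho/4$, part 1 follows.

We prove part 2 by induction over splits, so we may assume that every list currently has at most $2d$ members. The descent maintains the invariant
$$
\max_r(W\wedge D)_r\ge a_\ell .
$$
It holds at the start by (6), because the test in line 3 was true and $a_0=\gamma/2-2\eta$. It holds after each move by (6), because $a_{\ell+1}=a_\ell-6\eta$.

Suppose the descent ends at $D\in\mathcal L_\ell$. If (7) held for $G=W\wedge D$, $a=a_\ell$ and $\mathcal L=\mathcal L_{\ell+1}$, some probe would have a good output $D'$. Then $\max_r(W\wedge D')_r\ge a_\ell-4\eta$, its test would be true, and the descent would have continued.

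So (7) is false. There is therefore an objective $r$, not covered at level $\ell+1$, with $(W\wedge D)_r\ge a_\ell-2\eta$. The category $D$ does not separate $i$ from $j$. By (5), one child satisfies
$$
D'_r\ge a_\ell-2\eta\ge2\eta,
$$
where the last step uses $\ell\le H-1$. By (3), $w(D')\ge0.99\rho$, so this child is admitted. It covers $r$ at level $\ell+1$. ∎

**Proposition A.4 (One run).** With probability at least $3/4$, a run returns $\mathcal P(\theta)$ within a budget of
$$
Cn^2H^3\,\frac K\rho\Big(1+\frac{K\wedge d}s\Big)\ \text{reads}.
$$

*Proof.* Suppose first that $K<d$. There are fewer than $K^2$ tests, so none fails with probability at least $3/4$. By (6), (P1) and (P2), the output is then correct. The run uses at most $NK\lceil K/s\rceil$ reads.

Now let $K\ge d$. Each iteration removes a model or makes a split. By Lemma A.3, at most $K+dH$ iterations are completed before the first failure. Each involves $O(Hn)$ calls or passes that can fail. The probability of any failure is therefore $O((K+dH)Hn\cdot Ke^{-n/72})$, which is at most $1/4$ for large $C_0$. Assume that nothing fails, so that the run terminates.

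*Correctness.* By (P1) and (6), line 3 never removes a Pareto model. Let $i$ be non-Pareto, take $j$ from (P2), and let $D$ be any category. By (4),
$$
\mathbb P_D\big(X_i\ge\underline q_i(D),\ X_j\le\overline q_j(D)\big)\ge\tfrac16 .
$$
Since $\gamma\ge2\eta$, we also have $\mathbb P_D(X_i>X_j)\le2\zeta<1/6$. Some outcome therefore satisfies $\underline q_i(D)\le X_i\le X_j\le\overline q_j(D)$. So no category separates $i$ from $j$, and the run cannot return while $i\in A$.

*Cost.* The table lists the number of calls and the reads per call, up to constants.

| Subroutine | Calls | Reads per call |
|---|---|---|
| Test, Freq | $K+dH^2n$ | $nH/\rho$ |
| Probe | $dH^2n$ | $(1+dH/s)H/\rho+dH$ |
| Score | $dH$ | $(1+K/s)nH/\rho+Kn$ |

Summing, and using $d\le K$, $d\le1/\rho$ and $H=O(n)$, gives the budget. ∎

#### A.1.3 Change-of-measure tools

Fix $0<\varepsilon\le1/2$, and set
$$
\lambda:=-\tfrac12\log(1-\varepsilon^2)\le\varepsilon^2,\qquad g(x):=x-1-\log x\ge0.
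$$
Since $\log x\le2(\sqrt x-1)$, we have
$$
\frac{(x-1)^2}{x+1}\le2(\sqrt x-1)^2\le2g(x). \tag{8}
$$
Consider a decision tree that adaptively flips $\pm1$ coins indexed by $[K]$. Let $F$ be its number of flips, and let $\mathbb E_0$ denote expectation when all coins are fair. For $S\subseteq[K]$, let $L_S$ be the product of $1+\varepsilon\xi$ over all observed flips $\xi$ of coins in $S$. This is the likelihood ratio of the transcript when exactly the coins in $S$ have mean $\varepsilon$. Write $L_i=L_{\{i\}}$.

**Lemma A.5 (Pairwise information in one session).** If the tree has depth at most $M$ and $S_1,\dots,S_h$ partition $[K]$, then
$$
\sum_{a=1}^h\sum_{i\notin S_a}\mathbb E_0\big[g(L_{S_a})\,g(L_i)\big]\le2\lambda^2M\,\mathbb E_0F .
$$

*Proof.* View all quantities as processes along the tree. Let $F_a$ count the flips in $S_a$, and set $\Phi_a:=\sum_{i\notin S_a}g(L_i)$ and $\Phi:=\sum_ig(L_i)$.

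Each $L_S$ is a martingale, and a flip in $S$ increases $-\log L_S$ by $\lambda$ in conditional expectation. Hence $\mathbb E_0\Phi=\lambda\mathbb E_0F$, and
$$
U_a:=g(L_{S_a})-\lambda F_a,\qquad V_a:=\Phi_a+\lambda\big(M-(F-F_a)\big)
$$
are martingales. The first starts at zero and moves only on flips in $S_a$. The second moves only on flips outside $S_a$. Their product is thus a martingale, and $\mathbb E_0[U_aV_a]=0$.

Since $\Phi_a\le V_a\le\Phi+\lambda M$,
$$
\mathbb E_0[g(L_{S_a})\Phi_a]\le\mathbb E_0[g(L_{S_a})V_a]=\lambda\,\mathbb E_0[F_aV_a]\le\lambda\,\mathbb E_0[F_a(\Phi+\lambda M)].
$$
Sum over $a$, and use $\mathbb E_0[F\Phi]\le M\mathbb E_0\Phi=\lambda M\mathbb E_0F$. ∎

For laws $P,Q$ on a finite set, the *affinity* is $\sum_y\sqrt{P(y)Q(y)}$. The *squared Hellinger distance* is one minus the affinity.

**Lemma A.6 (Adaptive sessions).** Consider a bounded number of adaptively chosen sessions under two instances. Suppose that, along every history, the squared Hellinger distances of the chosen sessions sum to at most $z\le1$. Then the two laws of the full transcript are within total variation $\sqrt{2z}$.

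*Proof.* Condition on the algorithm's random seed. We show by induction on the number of sessions that the affinity is at least $1-z$. If the first session has distance $e$, each continuation has affinity at least $1-(z-e)$. The total affinity is thus at least $(1-e)(1-z+e)\ge1-z$. Total variation is at most $\sqrt{1-(1-z)^2}\le\sqrt{2z}$. ∎

### A.2 Proofs of main results

#### A.2.1 Proof of Theorem 3.1

We have $H=O(\log(2/\rho))$ and $n_0=O(H^3/\gamma^2)$, so the assumption on $m$ gives $s\ge2H$. Every session uses at most $2s$ reads, and hence at most $m$ votes.

Multiply the budget of Proposition A.4 by $n_0$, and use $1/s\le4n_0/m$. One run costs
$$
O\Big(n^2H^9\,\frac K{\rho\gamma^2}\Big(1+\frac{K\wedge d}{m\gamma^2}\Big)\Big)
$$
votes. By Hoeffding's inequality, more than half of the $\lceil8\log(1/\delta)\rceil$ runs are correct with probability at least $1-\delta$. The only computations are sorting reads and comparing stored quantiles, which take polynomial time. ∎

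#### A.2.2 Proof of Theorem 3.2 and Corollary 3.3

Take a $\delta$-correct algorithm whose worst-case quantile $T$ is finite, and stop it after $T$ votes. It now always uses at most $T$ votes, and errs with probability at most $2\delta\le1/10$. Fix $\mu=(\rho,\dots,\rho,1-(d-1)\rho)$.

**Step 1: the first term.** We use the instances of Shan et al. (2026). Let model 1 have score $0$, and all other models score $-\Delta$, on every objective. For $i\ge2$, the $i$-th alternative changes $\theta_{i,1}$ to $\Delta$, which adds $i$ to the frontier. All these instances lie in $\Theta_{B,d}(\Delta)$.

Append the hidden objectives to the transcript. Only votes involving $i$ on objective 1 contribute to the KL divergence from the base instance to the $i$-th alternative. Each contributes at most $\Delta^2/2$, because $\mathrm{kl}(\sigma(x),\sigma(y))\le(x-y)^2/8$.

Let $N_i$ be the number of votes involving $i$. Under the base instance, votes are independent of the hidden objectives, so $\rho\,\mathbb EN_i$ of them are on objective 1 in expectation. Data processing gives $\rho\Delta^2\,\mathbb EN_i/2\ge\mathrm{kl}(1-2\delta,2\delta)$. Since $\sum_iN_i\le2T$,
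$$
T\ge\frac{(K-1)\,\mathrm{kl}(1-2\delta,2\delta)}{\rho\Delta^2}\ge\frac{cK\log(1/\delta)}{\rho\Delta^2}.
$$
As $m\Delta^2\ge1$, this proves the theorem when $K\wedge d<8$. From now on, let $h:=\lfloor(K\wedge d)/2\rfloor\ge4$.

**Step 2: leaders and followers.** Models $1,\dots,h$ are leaders, and the other models, at least $K/2$ of them, are followers. Write $*:=h+1$. Since $*\le d-1$, every objective in $[h]\cup\{*\}$ has frequency $\rho$.

Leader $a$ has specialty $\omega_a=a$. Follower $i$ has specialty $\omega_i\in[h]\cup\{*\}$, and at most one follower has specialty $*$. Set
$$
\theta_{i,r}:=\Delta\,\mathbf 1\{i\le h\}+2\Delta\,\mathbf 1\{\omega_i=r\}.
$$
A follower with $\omega_i=a\in[h]$ is below leader $a$ by $\Delta$ on every objective. Each remaining model exceeds all others by at least $\Delta$ on its own specialty. The range is at most $3\Delta\le2B$. So $\theta\in\Theta_{B,d}(\Delta)$, and a follower is Pareto exactly when its specialty is $*$.

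**Step 3: reduction to coins.** Let $\varepsilon:=8\Delta$ and $z_i:=\mathbf 1\{\omega_i=R\}$. On each prompt, give model $i$ a $\pm1$ coin with mean $\varepsilon z_i$.

A vote between $i$ and $j$ has success probability $\sigma(t+2\Delta(z_i-z_j))$, where $t\in\{0,\pm\Delta\}$ is known. On $\{0,1\}^2$ this equals $c_0+c_1z_i+c_2z_j+c_3z_iz_j$ for known coefficients. Since $|\sigma'|,|\sigma''|\le1/4$,
$$
|c_0-\tfrac12|\le\Delta/4,\qquad|c_1|,|c_2|\le\Delta/2,\qquad|c_3|\le\Delta^2.
$$
Flip each of the two coins once, obtaining $\xi_i$ and $\xi_j$. Declare $i$ the winner with probability
$$
c_0+c_1\xi_i/\varepsilon+c_2\xi_j/\varepsilon+c_3\xi_i\xi_j/\varepsilon^2\in[0,1].
$$
This simulates the vote exactly. We may therefore assume that the algorithm flips coins, at most $2m$ times per session and $2T$ times in total. Given its seed and the past, each session is a decision tree.

**Step 4: the information that can be collected.** For a tree, a follower $i$ and $a\in[h]$, let $e_{i,a}$ be the squared Hellinger distance between the session's laws when $\omega_i$ is reset to $a$ and when it is reset to $*$. This depends only on the tree and on the other specialties $\omega_{-i}$.

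Fix $\omega$ with all specialties in $[h]$, and let $S_a:=\{k:\omega_k=a\}$. For $a\ne\omega_i$, the two laws have densities
$$
p=Z+\rho(L_{S_a}L_i+1),\qquad q=Z+\rho(L_{S_a}+L_i)
$$
relative to fair coins. Here $Z\ge0$ is the common contribution of the objectives other than $a$ and $*$. Thus
$$
p-q=\rho(L_{S_a}-1)(L_i-1),\qquad p+q\ge\rho(L_{S_a}+1)(L_i+1).
$$
By (8),
$$
e_{i,a}\le\frac12\,\mathbb E_0\frac{(p-q)^2}{p+q}\le2\rho\,\mathbb E_0[g(L_{S_a})g(L_i)].
$$
Under $\omega$, all coins are fair with probability $1-h\rho\ge1/2$, so $\mathbb E_0F\le2\mathbb E_\omega F$. Lemma A.5 with $M=2m$ now gives
$$
\sum_{i>h}\sum_{a\ne\omega_i}e_{i,a}\le16\rho\lambda^2m\,\mathbb E_\omega F .
$$
Let $I_{i,a}$ be the sum of $e_{i,a}$ over all trees the algorithm uses. Summing over sessions,
$$
\mathbb E_\omega\sum_{i>h}\sum_{a\ne\omega_i}I_{i,a}\le32\rho\lambda^2mT. \tag{9}
$$

**Step 5: the information that must be collected.** Fix a follower $i$, and fix $\omega_{-i}$ with values in $[h]$. Write $\mathbb P_a$ for the law with $\omega_i=a$. Let $t_a$ be the first session at which the running sum of $e_{i,a}$ exceeds $1/200$, with $t_a=\infty$ if there is none.

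A session's tree is determined before its coins are flipped. We may therefore stop the experiment just before the flips of session $t_a$. By Lemma A.6, the stopped laws under $\mathbb P_a$ and $\mathbb P_*$ are within total variation $1/10$. Model $i$ is Pareto under $\mathbb P_*$ but not under $\mathbb P_a$. With $\widehat{\mathcal P}$ denoting the output,
$$
\mathbb P_*(t_a=\infty)\le\mathbb P_*(i\notin\widehat{\mathcal P})+\mathbb P_a(t_a=\infty,\ i\in\widehat{\mathcal P})+\tfrac1{10}\le\tfrac3{10}.
$$

Let $E_a$ be the event that at least $\lfloor h/4\rfloor$ indices $a'\ne a$ satisfy $t_{a'}<\infty$ and $t_{a'}\le t_a$. On any history, sort the indices with finite $t_a$ by that time. All but the first $\lfloor h/4\rfloor$ of them satisfy $E_a$. Hence
$$
\sum_{a=1}^h\mathbb P_*(E_a)\ge0.7h-0.25h=0.45h.
$$
The event $E_a$ is determined by the experiment stopped at $t_a$, so $\sum_a\mathbb P_a(E_a)\ge0.35h$. On $E_a$, we have $\sum_{a'\ne a}I_{i,a'}\ge\lfloor h/4\rfloor/200$. Therefore
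$$
\frac1h\sum_{a=1}^h\mathbb E_a\sum_{a'\ne a}I_{i,a'}\ge ch. \tag{10}
$$

**Step 6: conclusion.** Draw the followers' specialties independently and uniformly from $[h]$. Average (10) over $\omega_{-i}$, sum over followers, and compare with (9). This gives $cKh\le\rho\lambda^2mT$. Since $\lambda\le64\Delta^2$,
$$
T\ge\frac{cK(K\wedge d)}{\rho m\Delta^4}.
$$
Together with Step 1, this proves Theorem 3.2. Corollary 3.3 follows by comparison with Theorem 3.1. ∎

**Remark A.1 (Classifying one prompt).** In these instances, suppose that $\omega$ is known and $R$ is uniform on $[h]$. The KL divergences from the fair-coin law of a session to its laws given $R=a$ sum to at most $2\lambda m$. By Pinsker's and Jensen's inequalities, any guess of $R$ is correct with probability at most $1/h+\sqrt{\lambda m/h}$. Success probability $1/2$ thus requires $m=\Omega(h/\Delta^2)$.

#### A.2.3 Proof of Theorem 3.4

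Truncate the algorithm at $T$ votes as in Section A.2.2, and take $\mu$ uniform. Define
$$
\psi(\varphi):=1-\frac{2(1-\cos\varphi)}{1-\cos(\pi/k)},\qquad u(\varphi):=\Delta\psi(\varphi).
$$
Since $1-\cos(\pi/k)\ge2/k^2$, we have $1-2k^2\le\psi\le1$ on the real line.

Give model 2 score $0$, and models $3,\dots,K$ score $-\Delta$, on every objective. Set $\theta_{1,r}=-\Delta$ for $r>k$. For $r\le k$, consider the two instances
$$
\theta^+_{1,r}:=u(2\pi r/k),\qquad\theta^-_{1,r}:=u\big((2r+1)\pi/k\big).
$$
We have $\theta^+_{1,k}=\Delta$, and all other scores of model 1, in both instances, are at most $-\Delta$. Both instances lie in $\Theta_{B,d}(\Delta)$, with frontiers $\{1,2\}$ and $\{2\}$. Their transcript laws must therefore be at total variation distance at least $0.8$.

*Part 1.* Fix a session tree. Let $f(\varphi)$ be its vector of leaf probabilities when model 1 has score $u(\varphi)$. On the strip $|\operatorname{Im}\varphi|\le1$, we have $|\operatorname{Im}u|\le2\Delta k^2\le1$, so $f$ extends analytically there.

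For $z=x+\mathrm iy$ with $|y|\le1$, we have $|1+e^z|\ge(1+e^x)\cos(y/2)$. Hence
$$
|\sigma(z)|+|\sigma(-z)|\le\frac1{\cos(y/2)}\le e^{y^2}.
$$
Induction on the tree gives $\|f(\varphi)\|_1\le e^{4m\Delta^2k^4}\le e^{k/2}$ on the strip. Shifting the contour, the Fourier coefficients of $f$ satisfy $\|\hat f_l\|_1\le e^{k/2-|l|}$.

The averages of $f$ over the two grids are $\sum_{j\in\mathbb Z}\hat f_{jk}$ and $\sum_{j\in\mathbb Z}(-1)^j\hat f_{jk}$. The two laws of one session are thus within total variation
$$
\sum_{j\text{ odd}}e^{k/2-|j|k}\le3e^{-k/2}.
$$
There are at most $T$ sessions. Coupling them one at a time gives $0.8\le3Te^{-k/2}$, which proves part 1.

*Part 2.* Let $K=2$, and define $u$ instead by $\tanh(u(\varphi)/2)=\tanh(\Delta/2)\psi(\varphi)$. The right side has absolute value at most $\Delta k^2\le\tanh B$, so $|u|\le2B$. Also, $\psi=1$ gives $u=\Delta$, and $\psi\le-1$ gives $u\le-\Delta$. The two instances therefore remain admissible and have different frontiers.

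Now $\sigma(u)=(1+\tanh(u/2))/2$ is a trigonometric polynomial of degree one. So $f$ has degree at most $m<k$, and the two grid averages are equal. Every session has the same law under both instances, and no finite $T$ is possible. ∎

#### A.2.4 Proof of Theorem 3.5

Use Algorithm 1 for all $K$, with the following changes. Set $\eta:=\kappa_B\gamma/4$ and define $n_0$ from this value. Set $s:=1$ and $n:=3\lceil C_0(\log K+H^2)\rceil$. Replace lines 4–6 by a *refinement* that applies the split of line 6 to every category present at its start. Each session uses at most $H+1$ reads, or $O(H^2\kappa_B^{-4}\Delta^{-2})$ votes.

Scores on every prompt have range at most $2B$, so (2) and (3) hold conditionally on $x$. The inequality in (P2) holds on every prompt. The failure bounds for Freq and Score, part 1 of Lemma A.3, and the correctness argument of Proposition A.4 therefore apply unchanged. It remains to count refinements before the first failure.

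Suppose the test in line 3 is true. By (3), some prompt $x$ has $W$-margin at least $\gamma/2-2\eta\ge\gamma/4$. The upper bound in (2) gives $\langle x,\theta_i-\theta_j\rangle\ge\gamma$. Some pure objective $r$ then has $\theta_{i,r}-\theta_{j,r}\ge\gamma$, and the lower bound in (2) gives $W_r\ge2\eta$.

Define the *depth* of $r$ as the largest level of a category $D$ with $D_r\ge2\eta$. By (5), a child of that category also has margin at least $2\eta$ on $r$. Its mass is at least $0.99\rho$, so it is admitted. Each refinement thus increases the depth of some pure objective, and there are at most $dH$ refinements.

Every child ever considered is specified by at most $H$ choices of a refinement and a side. There are therefore at most $(2dH+1)^H=e^{O(H^2)}$ of them. Each costs $O(KnH/\rho)$ reads to test and score, and line 3 costs $O((K+dH)nH/\rho)$ reads in total. By the choice of $n$, the probability of any failure is at most $1/4$. Multiplying by $n_0=O(H\kappa_B^{-4}\Delta^{-2})$, truncating at this budget and amplifying as in Remark 2.1 proves the theorem. ∎
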